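# Regret Bounds of Bilinear Bandits under Limited Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

In a bilinear bandit with two $d$-dimensional action spaces, a pair of arms is described by $2d$ numbers and the unknown matrix by $d^2$. Jang et al. (2021) used this difference to lower the regret from $\tilde O(d^2\sqrt T)$, the rate of the linearized problem, to $\tilde O(d^{3/2}\sqrt T)$ at every rank. We ask which of the two dimensions governs the memory of the learner. First, we show that essentially the whole improvement requires memory as large as the matrix. For every $\alpha>0$ there are fixed action spaces on which any learner with $d^2/\mathrm{polylog}(d)$ bits has regret at least $d^{2-\alpha}\sqrt T$, even with unlimited computation. Since $\tilde O(d^2)$ bits suffice for regret $\tilde O(d^{3/2}\sqrt T)$, a polylogarithmic change in memory changes the regret by a factor of almost $\sqrt d$. Second, for matrices of rank $r$ we give an algorithm with regret $\tilde O(\sqrt{rd^3T})$ that keeps only $\tilde O(rd)$ bits.

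## 1. Introduction

Many sequential experiments test pairs. A laboratory that screens compounds against proteins chooses one of each, measures how well they bind, and uses the result to choose the next pair. It could maintain a table of how every chemical feature interacts with every protein feature. It could also keep only a few promising candidates and repeat a measurement whenever it needs a number that it has discarded. The second record is far smaller, and the final answer is only one pair. It is natural to ask how much is lost by not keeping the table.

The bilinear bandit (Jun et al., 2019) is the basic model of such experiments. The learner picks $x_t\in\mathcal X\subset\mathbb R^{d_1}$ and $z_t\in\mathcal Z\subset\mathbb R^{d_2}$, and observes

$$y_t=x_t^\top\Theta^*z_t+\eta_t .$$

Let $d=\max(d_1,d_2)$. Treating this as a linear bandit gives regret $\tilde O(d^2\sqrt T)$. The algorithm $\epsilon$-FALB of Jang et al. (2021) achieves $\tilde O(d^{3/2}\sqrt T)$ because the pairs form a set of dimension only $d_1+d_2$. Its authors identify space as its main drawback.

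One might expect the same geometry to help with space. A near-optimal pair can be written in $\tilde O(d)$ bits. In multi-armed bandits, room for a constant number of arm names and counters is already enough for nearly optimal regret (Liau et al., 2018), since a forgotten mean can be measured again. We show that bilinear bandits behave differently: the learner may need to remember one part of the matrix in order to measure another part cheaply.

Table 1. Memory and regret of bilinear bandits, where $r=\mathrm{rank}(\Theta^*)$. The first three rows give the storage of the algorithms as published.

| Result | Memory | Regret |
|---|---|---|
| LinUCB (2011) | $d^2\times d^2$ Gram matrix | $\tilde O(d^2\sqrt T)$ |
| rO-UCB (2021) | $d^2\times d^2$ Gram matrix | $\tilde O(\sqrt{rd^3T})$ |
| $\epsilon$-FALB (2021) | $T^{\Theta(d)}$ arms | $\tilde O(d^{3/2}\sqrt T)$ |
| Theorem 5.2 | $\tilde O(d^2)$ bits | $\tilde O(d^{3/2}\sqrt T)$ |
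| Theorem 5.3 | $\tilde O(rd)$ bits | $\tilde O(\sqrt{rd^3T})$ |
| **Theorem 4.7** | $d^2/\mathrm{polylog}(d)$ bits | **at least** $d^{2-\alpha}\sqrt T$ |

This paper makes two contributions.

- We determine, up to logarithms, the memory needed for regret $\tilde O(d^{3/2}\sqrt T)$. It is $d^2$ bits. Below this threshold no algorithm improves on the linearized rate by any power of $d$. Thus the lower bound $\sqrt{rd^3T}$, conjectured by Jun et al. (2019) and refuted by Jang et al. (2021), holds at $r=d$ up to a factor $d^\alpha$ for learners with subquadratic memory.
- We attain the regret bound of rO-UCB on arbitrary fixed action spaces with $\tilde O(rd)$ bits. At constant rank this memory is optimal up to logarithms, even for learners that only seek sublinear regret.

We count only the bits carried from one round to the next. This strengthens the lower bound. It also means that our algorithms save memory but are not computationally efficient.

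Section 2 reviews earlier work and Section 3 defines the model. Section 4 proves the lower bound, and Section 5 gives the algorithms. Sections 6 and 7 discuss what remains open.

## 2. Related works

Jun et al. (2019) and Lu et al. (2021) obtained regret of order $\sqrt{rd^3T}$ by estimating the low-rank parameter. Jang et al. (2021) removed the rank with $\epsilon$-FALB, and also proposed the rank-aware algorithm rO-UCB. Later work gives better rates on the unit ball (Lattimore & Hao, 2021; Huang et al., 2021), bounds that depend on the arm set (Jang et al., 2024), and minimax rates for adversarial bandit PCA (Blanchard et al., 2026). None of these papers restricts memory.

Memory has been studied in other bandit models. Sketching reduces the storage of linear bandit algorithms, at a cost that depends on the spectrum of the actions (Kuzborskij et al., 2019). It still keeps a full parameter estimate, which here has $d^2$ entries. There are also results for arms that arrive in a stream (Agarwal et al., 2022), for batched Lipschitz bandits (Lyu & Huang, 2026), and for adversarial bandits (Brukhim et al., 2026). For stochastic linear or bilinear bandits with fixed actions, we know of no earlier memory lower bound beyond the bits needed to name a good arm.

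The lower bounds for parity learning (Raz, 2016) and linear regression (Sharan et al., 2019) concern learners that receive random examples. They do not apply to a learner that can repeat any query. Our proof instead follows Borodin & Cook (1982), who cut a computation into intervals and take a union bound over the state at the start of each. Abrahamson (1991) applied this method to matrix products. Marsden et al. (2022) proved memory–query tradeoffs for convex optimization by forcing an algorithm to consult a random matrix repeatedly, and Blanchard (2024) amplified such tradeoffs by nesting. These are the closest predecessors of our argument. Their oracles can withhold information, whereas a bilinear reward exposes every block of the matrix in every round. We therefore have to enforce the nesting through regret. A hidden linear map also appears in the lower bound of Rajaraman & Han (2026) for convex bandits, which has no memory constraint.

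Finally, we borrow several tools. Lemma 4.4 is a Gaussian mixture bound in the style of Kakade & Ng (2004), and Lemma 4.5 uses the idea of soft covering (Wyner, 1975). Our low-rank algorithm adapts halving (Littlestone, 1988) and the median mechanism (Roth & Roughgarden, 2010). Steinhardt et al. (2016) saved memory in a similar way for statistical queries.

## 3. Problem definition

The action spaces $\mathcal X$ and $\mathcal Z$ are known compact subsets of the unit balls of $\mathbb R^{d_1}$ and $\mathbb R^{d_2}$. The unknown matrix satisfies $\|\Theta^*\|_{\rm op}\le1$. The noise is conditionally 1-sub-Gaussian, and in the lower bound it is i.i.d. $N(0,1)$. The regret is

$$R_T=\sum_{t=1}^T\Big(\max_{x\in\mathcal X,z\in\mathcal Z}x^\top\Theta^*z-x_t^\top\Theta^*z_t\Big).$$

An *$S$-bit learner* has a state $M_t\in\{0,1\}^S$, with $M_1$ fixed, and an independent random seed $\omega$. It acts and updates by

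$$(x_t,z_t)=\pi_t(M_t,\omega),\qquad M_{t+1}=\varphi_t(M_t,y_t,\omega).$$

The maps $\pi_t$ and $\varphi_t$ are arbitrary measurable functions that may depend on $t$, $T$, $\mathcal X$ and $\mathcal Z$. The clock, the seed and the description of the action spaces are therefore free. We assume $T\ge d\ge2$.

**Notations** We write $[n]=\{1,\dots,n\}$ and $\mathbb S^{m-1}$ for the unit sphere of $\mathbb R^m$. An *interval* is a set of consecutive rounds. The notation $\tilde O$ hides powers of $\log T$.

## 4. Main lower bound

Section 4.1 explains the idea, and Section 4.2 builds the instance. Section 4.3 bounds what the learner can accomplish in one interval, and Section 4.4 adds up these bounds.

### 4.1. Reason for locking the arms

This subsection is informal, and the proofs do not use it.

We begin with a search problem that contributes rewards of size $\epsilon_0$. Solving it takes about $d^2$ different probes, spread over $d^3/\epsilon_0^2$ rounds. We attach to each probe a vector $\psi$, its *lock*. The *key* is $A_1\psi$, where $A_1$ is an unknown rotation. Using a probe without its key costs an extra $\epsilon_1$ per round.

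A learner with enough memory learns $A_1$ once, at a regret of about $d^3/\epsilon_1$, and then has every key. A learner that cannot store $A_1$ has to learn it again after every $d$ keys. It can pay $d^4/\epsilon_1$ for the $d^2$ keys, or $d^3\epsilon_1/\epsilon_0^2$ to do without them, or $\epsilon_0T$ to abandon the search. Balancing these costs suggests regret $d^{7/4}\sqrt T$.

Learning $A_1$ itself takes $d^2$ different probes. We can lock those with a second rotation, and continue in this way. The exponent then tends to 2.

### 4.2. Construction of the action spaces

We need two families of vectors, both constructed in Appendix A. The first provides locks whose keys are hard to guess together.

**Lemma 4.1.** *There is a universal $c>0$ such that, for all large $m$ and all $n\le e^{cm}$, there are $n$ vectors in $\mathbb S^{m-1}$ with the following properties.*

1. *Their pairwise inner products are at most $1/2$.*
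2. *For any $m$ distinct members $\psi_1,\dots,\psi_m$ and any unit vectors $p_1,\dots,p_m$, a uniformly random $A\in SO(m)$ satisfies*
$$\mathbb P\big(p_i^\top A\psi_i\ge1/2\text{ for all }i\in[m]\big)\le e^{-cm^2}.$$

The second is a sparse subset of the sphere that quadratic tests cannot distinguish from the whole sphere.

**Lemma 4.2.** *For all large $m$ there is a set $\mathcal C\subset\mathbb S^{m-1}$ of size $\lceil e^{m/100}\rceil$ such that the uniform measures $\nu_{\mathcal C}$ on $\mathcal C$ and $\nu$ on $\mathbb S^{m-1}$ satisfy*
$$|\nu_{\mathcal C}(Q>0)-\nu(Q>0)|\le e^{-m/300}$$
*for every polynomial $Q$ of degree at most two.*

**Parameters** Fix $\alpha\in(0,1)$ and put $\beta=\alpha/2$. Choose an integer $h\ge1$ with

$$h+1\le\beta(2^{h+1}-2).\tag{1}$$

Let $d^{2h+6}\le T\le e^{\sqrt d}$. In this section and Appendix B, asymptotic notation refers to $d\to\infty$ with $\alpha$ fixed, uniformly in $T$ and in the learner. Define

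$$\Lambda=\lceil\log^2d\rceil,\qquad m_0=\Big\lfloor\frac{d}{(h+2)\Lambda^{2h+2}}\Big\rfloor,\qquad m_l=\Lambda^{2l}m_0,\qquad q=\Big\lfloor\frac{m_0}{\Lambda^4}\Big\rfloor .$$

Then $m_0+\dots+m_{h+1}\le d$ and $q=d^{1-o(1)}$. The weight of level $l$ is

$$\epsilon_l=q^{\gamma_l}/\sqrt T,\qquad \gamma_l=l+2-\beta(2^l-1),\qquad 0\le l\le h.\tag{2}$$

Each weight is at most $1/d$. All ratios $\epsilon_l/\epsilon_{l'}$ and all products $\epsilon_l^2T$ are at most $d^{O(1)}$.

**Arms** We build a tree with levels $0,\dots,h$. Each node $u$ of level $l$ carries a left vector $p(u)\in\mathbb S^{m_l-1}$, a right vector $g(u)\in\mathbb S^{m_l-1}$, and a lock $\psi(u)\in\mathbb S^{m_{l+1}-1}$.

- Level 0 consists of the pairs $u=(p,j)\in\mathcal C\times[m_0]$, with $\mathcal C$ from Lemma 4.2 in dimension $m_0$. We set $p(u)=p$ and $g(u)=e_j$.
- For $1\le l\le h$, fix an $e^{-\Lambda}$-net of $\mathbb S^{m_l-1}$ with at most $(3e^\Lambda)^{m_l}$ points. A node $u$ of level $l-1$ has one child $u'$ for each net point $p$. We set $p(u')=p$ and $g(u')=\psi(u)$.
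- The locks of level $l$ are distinct vectors from Lemma 4.1 in dimension $m_{l+1}$.

The last step is possible because level $l$ has at most $e^{3\Lambda m_l}=e^{o(m_{l+1})}$ nodes.

A leaf $v$ with path $v_0,\dots,v_h=v$ gives one left arm and one right arm:

$$x_v=\frac{\big(p(v_0),\dots,p(v_h),\psi(v)\big)}{\sqrt{h+2}},\qquad z_v=\frac{\big(g(v_0),\dots,g(v_h),\psi(v)\big)}{\sqrt{h+2}} .$$

Padded with zeros, these unit vectors form $\mathcal X,\mathcal Z\subset\mathbb R^d$. They do not depend on $T$.

**Hidden parameter** Draw an $m_0\times m_0$ matrix with independent columns of law $\nu$. Pick a uniform index $J$, and replace column $J$ by a uniform element of $\mathcal C$. Call the result $A_0$. Independently draw a uniform $A_l\in SO(m_l)$ for each $1\le l\le h$. Set

$$\Theta^*=\mathrm{diag}\big((h+2)\epsilon_0A_0,\dots,(h+2)\epsilon_hA_h,\;I_{m_{h+1}}\big),$$

again padded with zeros. Since $\|A_0\|_{\rm op}\le\sqrt d$, we have $\|\Theta^*\|_{\rm op}=1$ for large $d$. The mean reward is

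$$x_v^\top\Theta^*z_{v'}=\sum_{l=0}^h\epsilon_l\,p(v_l)^\top A_l\,g(v'_l)+\frac{\langle\psi(v),\psi(v')\rangle}{h+2}.\tag{3}$$

Call a round *$l$-good* if it plays a pair $(x_v,z_v)$ with the same leaf on both sides and $p(v_l)^\top A_lg(v_l)\ge1/2$. Otherwise call it *$l$-bad*. For $l\ge1$, an $l$-good round exhibits an approximate key to the lock of $v_{l-1}$. By convention every round is $(h+1)$-bad.

**Lemma 4.3.** *For large $d$ and $0\le l\le h$, every $l$-bad round has regret at least $\epsilon_l/4$.*

*Proof.* Let $F=\sum_i\epsilon_i+1/(h+2)$. Start at the node $(A_0e_J,J)$, and at each node take the child whose left vector is closest to the key. The resulting leaf has reward at least $F-e^{-\Lambda}\sum_i\epsilon_i\ge F-\epsilon_l/4$.

In (3), term $i$ of the sum is at most $\epsilon_i$. An $l$-bad round with $v=v'$ therefore earns at most $F-\epsilon_l/2$. If $v\ne v'$, Lemma 4.1 bounds the reward by $F-1/(2h+4)\le F-\epsilon_l/2$. □

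### 4.3. What can be learned in one interval

For an interval $I$ and $0\le l\le h$, define two counts.

- $k_l(I)$ is the number of distinct nodes $v_l$ that occur in the $(l+1)$-good rounds of $I$.
- $b_l(I)$ is the number of $(l+1)$-bad rounds of $I$.

Thus $k_l$ counts the different probes of $A_l$ used with their keys, and $b_l$ counts the remaining rounds. In particular $k_h(I)=0$ and $b_h(I)=|I|$. The following lemma shows that these counts limit what the rewards reveal about $A_l$.

**Lemma 4.4.** *Suppose a deterministic procedure observes $y_t=o_t+\langle\phi_t,\theta\rangle+\eta_t$ for at most $T$ steps, with i.i.d. $N(0,1)$ noise. The offset $o_t$, the vector $\phi_t$ and the decision to stop are functions of earlier observations, and $\|\phi_t\|\le\epsilon$. Suppose that on every transcript, after deleting at most $b$ steps, the vectors $\phi_t$ take at most $k$ distinct nonzero values.*

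*Let $\rho_\theta$ be the density of the stopped transcript. For every $w>0$ there is a probability density $\bar\rho$ such that, for every $\theta$ and every transcript,*

$$\rho_\theta\le\bar\rho\,\exp\Big(\tfrac12\big[\|\theta\|^2/w+w\epsilon^2b+k\log(1+w\epsilon^2T)\big]\Big).$$

Its first consequence is that level 0 requires much work, whatever the memory. Appendix B proves both lemmas.

**Lemma 4.5.** *For every learner, the following holds with probability $1-o(1)$. If more than $T/2$ rounds are 0-good, then*

$$k_0([T])>\frac{m_0^2}{\Lambda^2}\qquad\text{or}\qquad b_0([T])>\frac{m_0^3}{\Lambda^3\epsilon_0^2}.$$

The second consequence is that every batch of keys must be paid for again. This is the only place where memory enters.

**Lemma 4.6.** *For every learner with $S\le m_0^2$ bits, the following holds with probability $1-o(1)$, simultaneously for all $1\le l\le h$ and all intervals $I$. If $k_{l-1}(I)\ge m_l$, then*

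$$k_l(I)>\frac{m_l^2}{\Lambda}\qquad\text{or}\qquad b_l(I)>\frac{m_l^3}{\Lambda^2\epsilon_l^2}.\tag{4}$$

*Proof.* Fix $l$ and write $m=m_l$. Condition on $\omega$ and on all $A_i$ with $i\ne l$. Whether a round is $(l+1)$-good is now a known function of its action.

Fix a time $t$ and a state $s\in\{0,1\}^S$. Consider the auxiliary run that starts the learner at time $t$ in state $s$, with the actual noise $\eta_t,\eta_{t+1},\dots$. Stop it at the horizon, or just before the first action that would make (4) true for the interval it has covered.

By (3), Lemma 4.4 applies to this run with

$$\theta=\mathrm{vec}(A_l),\qquad \phi=\epsilon_l\,\mathrm{vec}\big(p(v_l)g(v_l')^\top\big),\qquad k=\frac{m^2}{\Lambda},\qquad b=\frac{m^3}{\Lambda^2\epsilon_l^2}.$$

Indeed, in an $(l+1)$-good round $v=v'$, so $\phi$ is determined by $v_l$. We have $\|\theta\|^2=m$. Taking $w=\Lambda/m$ gives

$$\rho_\theta\le\bar\rho\,\exp\Big(\frac{m^2}{\Lambda}+\frac{m^2}{\Lambda}O(\log d)\Big)=\bar\rho\,e^{o(m^2)}.\tag{5}$$

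Call the run *lucky* if it contains $m$ rounds that are $l$-good and have distinct nodes $v_{l-1}$. A fixed transcript determines all the actions, and offers at most $T^m$ choices of $m$ rounds. By Lemma 4.1, the rotations $A_l$ that make this transcript lucky have measure at most $T^me^{-cm^2}$. Integrating (5) over $A_l$ and then over transcripts gives

$$\mathbb P(\text{the run from }(t,s)\text{ is lucky})\le e^{o(m^2)}\,T^m\,e^{-cm^2}.$$

There are $T2^S$ pairs $(t,s)$. Since $\log T=o(m)$ and $S\le m^2/\Lambda^4$, with probability $1-o(1)$ none of the auxiliary runs is lucky.

Suppose an interval of the actual run starts at $t$, has $k_{l-1}(I)\ge m$, and violates (4). It is then an initial part of the auxiliary run from $(t,M_t)$, so that run is lucky. A union bound over the $h$ levels finishes the proof. □

### 4.4. Regret analysis

**Theorem 4.7.** *For every $\alpha\in(0,1)$ there is a constant $C$ with the following property. For every $d\ge C$ there are finite sets $\mathcal X,\mathcal Z\subset\mathbb S^{d-1}$ such that, for every horizon $d^C\le T\le e^{\sqrt d}$ and every learner with*

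$$S\le d^2/\log^Cd$$

*bits, some $\Theta^*$ with $\|\Theta^*\|_{\rm op}\le1$ gives*

$$\mathbb E[R_T]\ge d^{2-\alpha}\sqrt T .$$

*Proof.* Use the instance of Section 4.2. Take $C$ large enough that $T\ge d^{2h+6}$, that $S\le m_0^2$, and that the events of Lemmas 4.5 and 4.6 hold together with probability at least $1/2$. We show that on these events

$$R_T>R:=\tfrac14q^{2-\beta}\sqrt T .$$

Suppose instead that $R_T\le R$.

*Step 1: there are few bad rounds.* By Lemma 4.3, at most $4R/\epsilon_l$ rounds are $l$-bad, for $0\le l\le h$. For $l=0$ this number is $q^{-\beta}T<T/2$. We also have

$$b_l([T])\le q^{\beta(2^{l+1}-2)-l-1}\,T=\frac{q^{l+3}}{\epsilon_l^2},\qquad 0\le l\le h.\tag{6}$$

The equality follows from (2). For $l<h$ the middle expression equals $4R/\epsilon_{l+1}$. For $l=h$ it is at least $T$ by (1).

*Step 2: cutting an interval.* If $k_l(I)\ge nm$ for positive integers $n$ and $m$, then $I$ contains $n$ disjoint intervals on each of which $k_l\ge m$. To see this, scan $I$ and close the current piece as soon as its own count reaches $m$. The count is subadditive. If fewer than $n$ pieces were closed, we would have $k_l(I)\le(n-1)m+m-1$.

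*Step 3: the number of intervals multiplies.* We claim that for each $1\le l\le h$ there are $q^l$ disjoint intervals with $k_{l-1}\ge m_l$.

By Step 1, more than $T/2$ rounds are 0-good and $b_0([T])\le q^3/\epsilon_0^2\le m_0^3/(\Lambda^3\epsilon_0^2)$. Lemma 4.5 gives $k_0([T])>m_0^2/\Lambda^2\ge qm_1$. Step 2 then proves the claim for $l=1$.

Assume the claim for $l$. By (6), at least half of the $q^l$ intervals satisfy

$$b_l(I)\le\frac{2q^3}{\epsilon_l^2}\le\frac{m_l^3}{\Lambda^2\epsilon_l^2}.$$

On each of these, Lemma 4.6 gives

$$k_l(I)>\frac{m_l^2}{\Lambda}=\frac{m_l}{\Lambda^3}\,m_{l+1}\ge2q\,m_{l+1}.\tag{7}$$

If $l<h$, Step 2 cuts each such interval into $2q$ pieces, which proves the claim for $l+1$.

*Step 4: the contradiction.* At $l=h$, inequality (7) holds for at least one interval. This is impossible because $k_h$ is identically zero.

Hence the regret, averaged over our random $\Theta^*$, is at least $R/2$. Since $q=d^{1-o(1)}$ and $\beta=\alpha/2$, this exceeds $d^{2-\alpha}\sqrt T$ for large $d$. Some fixed $\Theta^*$ attains at least the average. □

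**Remark 1** The two action spaces have $e^{o(d)}$ elements. A learner covered by the theorem can therefore store $d/\mathrm{polylog}(d)$ pairs of arms together with accurate estimates of their rewards.

**Remark 2** At polynomial horizons, the theorem covers every method whose state consists of $d^{2-\kappa}$ numbers of polylogarithmic precision, for any fixed $\kappa>0$. This includes low-rank factorizations, sketches and stored subsets of the history.

### 4.5. Extension to lower rank

Applying Theorem 4.7 in dimension $r$ and padding with zeros gives the following.

**Corollary 4.8.** *Let $\alpha$ and $C$ be as in Theorem 4.7, and let $C\le r\le d$ and $r^C\le T\le e^{\sqrt r}$. There are action spaces in $\mathbb R^d$ on which every learner with at most $r^2/\log^Cr$ bits has expected regret at least $r^{2-\alpha}\sqrt T$ for some $\Theta^*$ of rank at most $r$.*

In particular, $\tilde O(d)$ bits cannot give regret $\tilde O(d^{3/2}\sqrt T)$ once $r\ge d^{3/4+\kappa}$ for a fixed $\kappa>0$.

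## 5. Algorithms with small memory

Both algorithms use phased elimination on a covering of the action spaces, as $\epsilon$-FALB does. They store a short record from which the surviving arms can be recomputed. The proofs for this section are in Appendix C.

Exploration uses a volumetric spanner. The following fact is known (Hazan & Karnin, 2016; Bhaskara et al., 2023), and we include a proof of the form we need.

**Lemma 5.1.** *Every nonempty finite set $\mathcal A\subset\mathbb R^D$ contains $a_1,\dots,a_{2D}$, with repetitions allowed, such that each $a\in\mathcal A$ equals $\sum_i\lambda_i(a)a_i$ with $\|\lambda(a)\|_2\le1$.*

**Algorithm 1** Elimination from a record

> Take $1/T$-covers inside $\mathcal X$ and $\mathcal Z$. Let $\mathcal A_1$ be the corresponding set of vectors $\mathrm{vec}(xz^\top)$, with $|\mathcal A_1|\le K=(3T)^{2d}$. Put $n=2d_1d_2$.
>
> For phases $j=1,2,\dots$, with $\delta_j=2^{-j}$:
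>
> 1. Choose a spanner $a_1,\dots,a_n$ of $\mathcal A_j$, and its coefficients, by a fixed rule.
> 2. Obtain an estimate $\hat\mu\in\mathbb R^n$ of the vector $\mu$ of their mean rewards.
> 3. Let $\mathcal A_{j+1}$ consist of the arms $a\in\mathcal A_j$ for which $\langle\lambda(a),\hat\mu\rangle$ is within $2\delta_j$ of its maximum.

### 5.1. Arbitrary rank

In step 2, play each $a_i$ for $\lceil8\delta_j^{-2}\log(2KT^2)\rceil$ rounds and record the averages. The regret analysis is that of Jang et al. (2021), and only the count of bits is added.

**Theorem 5.2.** *This learner uses $O(d_1d_2\log^2T)$ bits and has expected regret $O(\sqrt{d_1d_2\,d\,T\log T})$.*

Together with Theorem 4.7, this places the threshold at $\tilde\Theta(d^2)$ bits.

### 5.2. Using the rank of the hidden parameter

Suppose that $\mathrm{rank}(\Theta^*)\le r$, with $r$ known. Recording $n$ averages is now too expensive, so we record only the measurements that contradict a prediction.

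Initialize $\mathcal V$ as a $T^{-2}$-cover, in Frobenius norm, of the admissible matrices of rank at most $r$. Rounding the entries of two factors gives a cover with $\log|\mathcal V|=O(rd\log T)$. The set $\mathcal V$ only shrinks from one phase to the next. Put $\ell=1+\lfloor\log_2n\rfloor$. The scan over $s$ below is Levin's work investment strategy (see Goldreich, 2017).

**Algorithm 2** Median test, used as step 2 of phase $j$

> 1. Let $\hat\mu_i$ be the lower median of $\langle a_i,\mathrm{vec}(\Theta)\rangle$ over $\Theta\in\mathcal V$.
> 2. For each power of two $s\le n$, put $\tau_s=\delta_j/\sqrt{s\ell}$ and repeat the following $\lceil2(n/s)\log T\rceil$ times.
>    - Draw $i$ uniformly from $[n]$, and average $\lceil128\tau_s^{-2}\log(2T^2)\rceil$ rewards of $a_i$.
>    - If the average differs from $\hat\mu_i$ by more than $\tau_s/2$, record $j$, $i$ and the sign of the difference. Keep in $\mathcal V$ only the matrices whose prediction lies strictly on that side of $\hat\mu_i$, and restart from step 1.
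> 3. Return $\hat\mu$.

**Theorem 5.3.** *This learner uses $O(rd\log^2T)$ bits and has expected regret $\tilde O(\sqrt{d_1d_2\,d\,r\,T})$.*

## 6. Discussion on the remaining gaps

**The smallest useful memory** Take both action spaces to be the unit ball, and let $\Theta^*=ue_1^\top$ with $u$ uniform on $\mathbb S^{d-1}$. Given $t$ and $\omega$, an $S$-bit learner can play at most $2^S$ left arms. Since $\langle x,u\rangle$ is sub-Gaussian with variance proxy $1/d$, its expected reward is at most $\sqrt{2(S+1)/d}$. The regret is thus at least $T/2$ when $S+1\le d/8$. This shows that the memory in Theorem 5.3 is optimal up to logarithms at constant rank.

**The regret below the threshold** We have located the threshold, but we have not determined the regret below it. The exponent 2 is only a lower bound. For arbitrary action spaces and full rank, we do not know whether $d^{2-\kappa}$ bits allow regret $\mathrm{poly}(d,\log T)\sqrt T$ at all.

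**Intermediate rank** With $\tilde O(d)$ bits, regret $\tilde O(d^{3/2}\sqrt T)$ is attainable at polylogarithmic rank and unattainable at rank $d^{3/4+\kappa}$. The ranks in between are open.

## 7. Conclusion

The low dimension of the action space saves a factor $\sqrt d$ in the regret of bilinear bandits. In the worst case, a learner can obtain a polynomial part of this saving only if its memory is nearly as large as the whole matrix. Low rank changes the picture: $\tilde O(rd)$ bits are enough for regret $\tilde O(\sqrt{rd^3T})$.

Our action spaces were designed to force repeated learning. It would be interesting to know whether spheres or hypercubes show a similar threshold, and whether the memory of Theorem 5.3 can be achieved with efficient computation.

## References

Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

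Abrahamson, K. Time-space tradeoffs for algebraic problems on general sequential machines. *Journal of Computer and System Sciences*, 1991.

Agarwal, A., Khanna, S., and Patil, P. A sharp memory-regret trade-off for multi-pass streaming bandits. *COLT*, 2022.

Bhaskara, A., Mahabadi, S., and Vakilian, A. Tight bounds for volumetric spanners and applications. *NeurIPS*, 2023.

Blanchard, M. Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. *FOCS*, 2024.

Blanchard, M., Ostrovskii, D., and Saha, A. Bandit PCA with minimax optimal regret. arXiv:2607.10936, 2026.

Borodin, A. and Cook, S. A time-space tradeoff for sorting on a general sequential model of computation. *SIAM Journal on Computing*, 1982.

Brukhim, N., Cesa-Bianchi, N., and Ciliberto, C. Lookahead identification in adversarial bandits: accuracy and memory bounds. arXiv:2603.00803, 2026.

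Goldreich, O. *Introduction to Property Testing*. Cambridge University Press, 2017.

Hazan, E. and Karnin, Z. Volumetric spanners: an efficient exploration basis for learning. *JMLR*, 2016.

Huang, B., Huang, K., Kakade, S., Lee, J. D., Lei, Q., Wang, R., and Yang, J. Optimal gradient-based algorithms for non-concave bandit optimization. *NeurIPS*, 2021.

Jang, K., Jun, K.-S., Yun, S.-Y., and Kang, W. Improved regret bounds of bilinear bandits using action space analysis. *ICML*, 2021.

Jang, K., Zhang, C., and Jun, K.-S. Efficient low-rank matrix estimation, experimental design, and arm-set-dependent low-rank bandits. *ICML*, 2024.

Jun, K.-S., Willett, R., Wright, S., and Nowak, R. Bilinear bandits with low-rank structure. *ICML*, 2019.

Kakade, S. and Ng, A. Online bounds for Bayesian algorithms. *NeurIPS*, 2004.

Kuzborskij, I., Cella, L., and Cesa-Bianchi, N. Efficient linear bandits through matrix sketching. *AISTATS*, 2019.

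Lattimore, T. and Hao, B. Bandit phase retrieval. *NeurIPS*, 2021.

Liau, D., Price, E., Song, Z., and Yang, G. Stochastic multi-armed bandits in constant space. *AISTATS*, 2018.

Littlestone, N. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.

Lu, Y., Meisami, A., and Tewari, A. Low-rank generalized linear bandit problems. *AISTATS*, 2021.

Lyu, Z. and Huang, Z. Memory–batch tradeoffs in Lipschitz bandits. arXiv:2608.07922, 2026.

Marsden, A., Sharan, V., Sidford, A., and Valiant, G. Efficient convex optimization requires superlinear memory. *COLT*, 2022.

Meckes, E. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

Rajaraman, N. and Han, Y. The price of hidden curvature: improved lower bounds for bandit convex optimization. arXiv:2607.18652, 2026.

Raz, R. Fast learning requires good memory: a time-space lower bound for parity learning. *FOCS*, 2016.

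Roth, A. and Roughgarden, T. Interactive privacy via the median mechanism. *STOC*, 2010.

Sharan, V., Sidford, A., and Valiant, G. Memory-sample tradeoffs for linear regression with small error. *STOC*, 2019.

Steinhardt, J., Valiant, G., and Wager, S. Memory, communication, and statistical queries. *COLT*, 2016.

Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

Wyner, A. The common information of two dependent random variables. *IEEE Transactions on Information Theory*, 1975.

## Appendix

### A. Proofs of Lemmas 4.1 and 4.2

We use four standard facts. See Meckes (2019, Chapter 5) for (F3), and Vershynin (2018) for background on the others.

- **(F1)** If $u$ is uniform on $\mathbb S^{m-1}$ and $p$ is a unit vector, then $\mathbb P(\langle p,u\rangle\ge1/2)\le e^{-m/8}$.
- **(F2)** A standard Gaussian $m\times m$ matrix $\Gamma$ has $\mathbb E\|\Gamma\|_{\rm op}\le2\sqrt m$. A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $s$ with probability at most $e^{-s^2/2}$.
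- **(F3)** For uniform $A\in SO(m)$ with $m\ge3$, we have $\mathbb P(\langle A,B\rangle\ge s)\le\exp(-c_1ms^2/\|B\|_F^2)$ for $s>0$, where $c_1>0$ is universal.
- **(F4)** For $n$ i.i.d. points and a class of sets of VC dimension $V$, the expected largest difference between empirical and true measure is $O(\sqrt{V/n})$.

*Proof of Lemma 4.1.* Draw $n$ independent standard Gaussian vectors in $\mathbb R^m$. Our family consists of their normalizations. If $c$ is small, then with probability $1-o(1)$ all the Gaussian vectors have norm at least $\sqrt m/2$, and property 1 holds by (F1).

Let $\Gamma$ have $m$ of these Gaussian vectors as its columns, and define

$$H(\Gamma)=\max_{\dim W\le m/1024}\|P_W\Gamma\|_F,$$

where $P_W$ is the orthogonal projection onto the subspace $W$. The function $H$ is 1-Lipschitz in Frobenius norm, and $H(\Gamma)\le\sqrt{m/1024}\,\|\Gamma\|_{\rm op}$. By (F2), $\mathbb EH\le m/16$ and $\mathbb P(H>m/8)\le e^{-m^2/512}$. There are at most $e^{cm^2}$ choices of columns. For small $c$ we can therefore fix an outcome in which the preceding properties hold and $H\le m/8$ for every choice.

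Let $G=[\psi_1,\dots,\psi_m]$, and let $W$ be spanned by its left singular vectors with singular value above 32. Since $\|G\|_F^2=m$, we have $\dim W\le m/1024$. Put $G_1=P_WG$ and $G_2=G-G_1$. Then

$$\|G_1\|_F\le\frac m8\cdot\frac2{\sqrt m}=\frac{\sqrt m}4,\qquad\|G_2\|_{\rm op}\le32 .$$

Let $U=[p_1,\dots,p_m]$, so that $\|U\|_F=\sqrt m$. The event in property 2 implies $\mathrm{tr}(U^\top AG)\ge m/2$. By Cauchy–Schwarz, $\mathrm{tr}(U^\top AG_1)\le m/4$. Hence the event implies $\langle A,UG_2^\top\rangle\ge m/4$. Since $\|UG_2^\top\|_F\le32\sqrt m$, (F3) bounds its probability by $\exp(-2^{-14}c_1m^2)$. □

*Proof of Lemma 4.2.* The polynomials of degree at most two form a vector space of dimension $O(m^2)$. The sets $\{Q>0\}$ therefore have VC dimension $O(m^2)$. Draw $\lceil e^{m/100}\rceil$ independent points from $\nu$, which are almost surely distinct. By (F4), some such outcome has largest difference $O(me^{-m/200})$. This is at most $e^{-m/300}$ for large $m$. □

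### B. Proofs of Lemmas 4.4 and 4.5

*Proof of Lemma 4.4.* Let $\bar\rho$ be the mixture of $\rho_\theta$ over $\theta\sim N(0,wI)$. Fix a transcript and put $V=\sum_t\phi_t\phi_t^\top$. The function

$$\theta\mapsto\rho_\theta\,e^{-\|\theta\|^2/(2w)}$$

is proportional to a Gaussian density with precision matrix $V+I/w$. Integrating it gives

$$\bar\rho=\det(I+wV)^{-1/2}\,\max_\theta\;\rho_\theta\,e^{-\|\theta\|^2/(2w)} .$$

Write $V=V_1+V_2$, where $V_2$ collects the deleted steps. Then $\mathrm{rank}(V_1)\le k$, $\|V_1\|_{\rm op}\le\epsilon^2T$ and $\mathrm{tr}\,V_2\le\epsilon^2b$. By concavity of $\log\det$,

$$\log\det(I+wV)\le\log\det(I+wV_1)+w\,\mathrm{tr}\,V_2\le k\log(1+w\epsilon^2T)+w\epsilon^2b .$$

The last two displays give the claim. □

*Proof of Lemma 4.5.* Write $m=m_0$. A round that plays $(x_v,z_{v'})$ *uses column $j$* if $g(v_0')=e_j$. Say that column $j$ becomes *heavy* in the first round at which the rounds that have used it, including the current one, satisfy one of these conditions:

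- there are more than $T/2$ of them;
- the 1-good ones contain more than $m/\Lambda$ distinct nodes of level 0;
- more than $m^2/(\Lambda^2\epsilon_0^2)$ of them are 1-bad.

Let $E_j$ be the event that column $j$ becomes heavy in a round $t$ with

$$k_0([t])\le\frac{m^2}{\Lambda^2}\qquad\text{and}\qquad b_0([t])\le\frac{m^3}{\Lambda^3\epsilon_0^2}.\tag{8}$$

Consider the last round at which (8) holds. By then at most one column meets the first condition, and at most $m/\Lambda$ columns meet each of the other two. Thus every run satisfies

$$\sum_j\mathbf 1_{E_j}\le1+2m/\Lambda.\tag{9}$$

Let $\mathbb P_j$ be the law of the experiment given $J=j$. Let $\mathbb P_0$ be its law when no column is replaced. To compare them on $E_j$, condition on $\omega$, on $A_1,\dots,A_h$ and on the other columns of $A_0$. These have the same joint law in both experiments.

Stop at the horizon, or just before the reward of the round in which column $j$ becomes heavy. The action in that round is a function of the earlier rewards, so the stopped transcript determines whether $E_j$ occurs. Apply Lemma 4.4 with $\theta=A_0e_j$. The vector $\phi$ is $\epsilon_0p(v_0)$ in rounds that use column $j$, and zero otherwise. Take $k=m/\Lambda$, $b=m^2/(\Lambda^2\epsilon_0^2)$ and $w=\Lambda/m$. This gives

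$$\sup_{\|\theta\|=1}\rho_\theta\le e^{o(m)}\bar\rho .$$

For a fixed transcript, $\log\rho_\theta$ is a polynomial of degree at most two in $\theta$. Apply Lemma 4.2 to the sets $\{\theta:\rho_\theta>s\}$ and integrate over $0<s<e^{o(m)}\bar\rho$. We obtain

$$\Big|\int\rho_\theta\,d\nu_{\mathcal C}(\theta)-\int\rho_\theta\,d\nu(\theta)\Big|\le e^{-m/300+o(m)}\,\bar\rho .$$

Integrating over transcripts gives $|\mathbb P_j(E_j)-\mathbb P_0(E_j)|=o(1)$, uniformly in $j$. By (9),

$$\mathbb P(E_J)=\frac1m\sum_j\mathbb P_j(E_j)\le\frac1m+\frac2\Lambda+o(1)=o(1).$$

Finally, by (F1), with probability at least $1-m|\mathcal C|e^{-m/8}=1-o(1)$ we have $p^\top A_0e_j<1/2$ for all $p\in\mathcal C$ and all $j\ne J$. Every 0-good round then uses column $J$. If more than $T/2$ rounds are 0-good, column $J$ becomes heavy. Unless $E_J$ occurs, (8) fails at that time, and hence also at time $T$. □

### C. Proofs for Section 5

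*Proof of Lemma 5.1.* Work in the span of $\mathcal A$, which we may assume is nonzero. Choose the list that maximizes $\det V$, where $V=\sum_ia_ia_i^\top$. Given $a\in\mathcal A$, put $V'=V+aa^\top$ and $\tau(u)=u^\top V'^{-1}u$.

Removing $u$ from the enlarged list multiplies $\det V'$ by $1-\tau(u)$. By maximality, $a$ has the smallest value of $\tau$ in this list. The $2D+1$ values sum to at most $D$, so $\tau(a)\le1/2$. The coefficients $\lambda_i(a)=a_i^\top V^{-1}a$ represent $a$, and

$$\|\lambda(a)\|^2=a^\top V^{-1}a=\frac{\tau(a)}{1-\tau(a)}\le1 .\qquad\square$$

**Analysis of Algorithm 1** Passing to the covers costs at most 2 in total regret. Suppose that every completed phase satisfies

$$|\langle\lambda(a),\hat\mu-\mu\rangle|\le\delta_j\qquad\text{for all }a\in\mathcal A_j.\tag{10}$$

Then the best arm of $\mathcal A_1$ is never eliminated, and every arm of $\mathcal A_j$ is within $8\delta_j$ of it. If phase $j$ lasts at most $N/\delta_j^2$ rounds, then

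$$R_T\le2+\sum_j8\delta_j\min(T,N/\delta_j^2)=O(\sqrt{NT}).\tag{11}$$

In both versions a completed phase lasts at least $\delta_j^{-2}$ rounds, so there are $O(\log T)$ phases.

Before use, each reward is clipped to $[-T,T]$ and rounded to a multiple of $T^{-2}$. A running sum then takes $O(\log T)$ bits. The probability that any reward is clipped is $O(1/T)$. Failure events of this probability add $O(1)$ to the expected regret, and we exclude clipping from now on.

*Proof of Theorem 5.2.* Given the past, the schedule of a phase is fixed. Since $\|\lambda(a)\|\le1$, the noise in $\langle\lambda(a),\hat\mu\rangle$ exceeds $\delta_j/2$ in absolute value with probability at most $1/(KT^2)$. Rounding contributes at most $\sqrt n\,T^{-2}\le\delta_j/2$, because a completed phase has $n/\delta_j^2\le T$.

A union bound gives (10) with probability $1-O(1/T)$, and (11) applies with $N=O(nd\log T)$. The state consists of $n$ sums for each phase and a few counters. It takes $O(n\log^2T)$ bits and determines all the sets $\mathcal A_j$. □

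*Proof of Theorem 5.3.* Each recorded triple at least halves $\mathcal V$. If $\mathcal V$ ever becomes empty, the learner plays a fixed pair from then on. So there are always $O(rd\log T)$ triples, each of $O(\log T)$ bits. Together with the phase counter, they determine the successive sets $\mathcal V$, the medians, and the sets $\mathcal A_j$. The rest of the state is one index, one running sum and a few counters. This proves the memory bound.

At most $T$ averages are started. In each, the noise exceeds $\tau_s/8$ in absolute value with probability at most $T^{-2}$. A completed average has $\tau_s^2\ge128/T$, and hence $T^{-2}\le\tau_s/8$. Thus, with probability $1-O(1/T)$, every completed average is within $\tau_s/4$ of its mean.

Let $\Theta^\circ$ be an element of the initial cover within $T^{-2}$ of $\Theta^*$. Whenever a triple is recorded, $\mu_i$ differs from $\hat\mu_i$ by more than $\tau_s/4$ in the recorded direction. Therefore $\Theta^\circ$ is never removed, and $\mathcal V$ stays nonempty.

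Now suppose that $\|\hat\mu-\mu\|_2>\delta_j$ at the start of a scan. Sort the absolute errors as $\xi_1\ge\dots\ge\xi_n$. Summing over the $\ell$ powers of two $s\le n$, we have

$$\delta_j^2<\sum_i\xi_i^2\le\sum_ss\,\xi_s^2 .$$

So for some $s$, at least $s$ indices have error above $\tau_s$. The draws for this $s$ miss all of them with probability at most $(1-s/n)^{2(n/s)\log T}\le T^{-2}$. Measuring any one of them causes a restart.

There are at most $T$ scans. Hence, with probability $1-O(1/T)$, every returned vector satisfies $\|\hat\mu-\mu\|_2\le\delta_j$. This implies (10) by Cauchy–Schwarz.

One scan takes $O(n\ell^2\delta_j^{-2}\log^2T)$ rounds, and a phase has $O(rd\log T)$ scans. Thus (11) applies with $N=O(d_1d_2\,rd\log^5T)$. □
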